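# The Effective Sample Size of Shuffled Data under Exponential Family Priors on the Permutation Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two files are linked with uncertainty, the correct pairing of their records is an unknown permutation. We ask how many correctly linked pairs such data are worth when the pairs are i.i.d. and the permutation is drawn independently from a known exponential family prior. For every prior in the family, the answer up to logarithmic factors is $N=\|P\|_F^2$, where $P$ is the doubly stochastic scaling of the prior's weight matrix. We prove this for two problems: testing independence against densities bounded above and below, and estimating a unit coefficient vector in Gaussian linear regression with bounded signal-to-noise ratio. The logarithms disappear when the rows of $P$ have comparable norms within each diagonal block, as they do for Hamming, local shuffling and block priors. A closed-form estimator of Lahiri–Larsen type is then minimax rate-optimal. For regression with known noise level $\sigma\le1$, the role of $N$ is taken by $N_\sigma=\sum_{ij}P_{ij}\min\{1,P_{ij}/\sigma\}$. Up to logarithms, consistent estimation in dimension $d\ge2$ is impossible if $N_\sigma<d$, and otherwise the optimal squared error is $\sigma^2d/N_\sigma$. These results extend to a worst-case permutation in an arbitrary graph of candidate links. The main tool is an inequality, derived from the van der Waerden bound on permanents, that limits how much revealing some links helps to predict the others.

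## 1 Introduction

Linking two files without a unique identifier produces records $x_1,\dots,x_n$ and $y_1,\dots,y_n$ whose correct pairing $(x_{\pi(i)},y_i)$ involves an unknown permutation $\pi$. Wang, Ben-David and Slawski [1] proposed to describe partial knowledge of $\pi$ by the prior

$$\mu(\pi)\propto\exp\Big(\gamma\sum_{i=1}^nM_{i\pi(i)}\Big),\tag{1}$$

where $M$ is an arbitrary matrix. The family contains sparse, local and blockwise shuffling, as well as the posterior of the Fellegi–Sunter model under one-to-one linkage [2, 3]. The experiments in [1] show that such priors can greatly improve inference about the relation between $x$ and $y$. They leave open how much any method can learn for a given $M$.

The problem is well studied for the uniform prior. A completely shuffled sample carries only a bounded amount of information about a moderate dependence [4, 5, 6], and the threshold for regression is known in dimension $d=o(\log n/\log\log n)$ [7]. For informative priors there are several estimators, based on moment equations [8] or on pseudo-likelihoods [9, 10].

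The closest work is that of Chen, Gentile, Kaplan and Koren [11], where $\pi$ is an unknown perfect matching of a given graph. They obtain learning guarantees for every graph in terms of a Laplacian energy. Their lower bounds cover specially constructed graphs, unions of complete blocks, and graphs with energy of order $n$. As in [5, 6], the calculation rests on the cycle structure of a permutation that is uniform within blocks. No such description is available for a general $M$.

This paper gives upper and lower bounds for every prior of the form (1). They depend on one number, computed from $M$ by matrix scaling. They always match up to logarithmic factors. For testing independence and for regression with bounded signal-to-noise ratio, they match up to constants under a balance condition satisfied by the Hamming, local and block priors of [1]. The same is true for a worst-case matching in any graph, and every regular graph satisfies the balance condition.

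The proofs combine the van der Waerden inequality [12, 13] with Radhakrishnan's random-order entropy argument [14]. Matrix scaling was paired with the former in [15], and a weighted form of the latter appears in [16], in both cases to approximate permanents. We use them to show that the prior cannot behave like an error-correcting code, in which a few links reveal many otherwise uncertain ones.

**Paper organization.** Section 2 gives motivating examples and defines the effective sample size and the estimators. Section 3 states and discusses the results, and Section 4 concludes. Proofs are in the appendix.

**Notations.**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\Pi$ | matrix with entries $\mathbb I(\pi(i)=j)$ | $\langle A,B\rangle$ | $\sum_{ij}A_{ij}B_{ij}$ |
| $Q$ | $\mathbf E\,\Pi$ | $\operatorname{per}$ | permanent |
| $\mathbf X,\mathbf Y$ | records stacked by row | $\mathrm{KL}$ | Kullback–Leibler divergence |
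| $S^{d-1}$ | unit sphere in $\mathbb R^d$ | $\log_+$ | $\max\{\log,0\}$ |

**Conventions.** The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless a dependence is indicated. We write $\asymp$ for equality up to such constants.

## 2 Approach

Throughout, $\pi\sim\mu$ and $\mu$ is known. Given $\pi$, the pairs $(x_{\pi(i)},y_i)$ are i.i.d. with a law $F$ that does not depend on $\pi$. The resulting law of $(\mathbf X,\mathbf Y)$ is denoted by $\mathbf P_F$.

### 2.1 Motivating examples

An analyst who links the files by a random draw from $\mu$ gets $\|Q\|_F^2$ links right on average. This is a natural guess for the effective sample size. For general priors it fails in both directions.

Suppose first that $\pi$ is uniform on the $n$ cyclic shifts. Then $\|Q\|_F^2=1$, as for the uniform prior. Yet trying all shifts detects a correlation of order $\sqrt{\log n/n}$. Suppose next that $\pi$ is the identity with probability $1/2$ and is uniform otherwise. Then $\|Q\|_F^2\ge n/4$, but half of the time the sample is completely shuffled.

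We will show that neither failure can occur in the family (1), beyond logarithmic factors. Weak dependence cannot be the reason. If $M$ allows only $\pi(i)\in\{i,i+1\}$ modulo $n$, then a single link determines all the others.

### 2.2 The effective sample size

We allow $M_{ij}=-\infty$, provided that some permutation has positive weight. In the matrix $(e^{\gamma M_{ij}})$, set to zero every entry that belongs to no such permutation. By the Sinkhorn–Knopp theorem [17], rescaling the rows and columns then gives a unique doubly stochastic matrix $P$. These operations do not change the prior, so

$$\mu(\pi)=\frac{\prod_iP_{i\pi(i)}}{\operatorname{per}P}\le e^n\prod_iP_{i\pi(i)}.\tag{2}$$

Here we used the van der Waerden inequality [12, 13]: every doubly stochastic matrix satisfies $\operatorname{per}P\ge n!/n^n\ge e^{-n}$.

The *effective sample size* is
$$N=\|P\|_F^2\in[1,n].$$

To measure the imbalance of $P$, put $\delta=\max_{ij}P_{ij}$ and
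$$\kappa_0(P)=\frac{\log(en/N)}{\log(e/\delta)}.$$
Let $\kappa$ be the minimum of $\max_b\kappa_0(P_b)$ over all ways of splitting $P$ into diagonal blocks $P_b$ after reordering rows and columns. A single block is allowed. Since $N\le n\delta$,

$$1\le\kappa\le\log(en/N).\tag{3}$$

If the squared norm of each row is at most $K$ times the average over its block, then $\delta^2\le KN/n$ in each block, and so $\kappa\le2+\log K$.

*Specific examples.*

(I) **Hamming prior.** For $M=I_n$ and $\gamma\ge0$, all rows have the same norm. Thus $\kappa\le2$, and
$$N=\frac{n(e^{2\gamma}+n-1)}{(e^\gamma+n-1)^2}\asymp\min\{n,\ 1+e^{2\gamma}/n\}.$$

(II) **Local shuffling prior.** Let $e^{\gamma M_{ij}}=\omega_{|i-j|}$, with $\omega_0>0$ and $\omega_0\ge\dots\ge\omega_{n-1}\ge0$. Then $\kappa\le C$ and $N\asymp n\sum_k\omega_k^2/(\sum_k\omega_k)^2$; see Appendix I. A band of width $r$ gives $N\asymp n/r$.

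(III) **Block prior.** For uniform shuffling within blocks of arbitrary sizes, $\kappa=1$ and $N$ is the number of blocks. With a Hamming prior in each block, $\kappa\le2$ and the values in (I) add up.

(IV) **Probabilistic linkage.** In the Fellegi–Sunter model with known parameters, $\gamma M_{ij}$ is the log-likelihood ratio of the comparison of records $i$ and $j$. Our results apply conditionally on the comparisons, provided these are independent of $(\mathbf X,\mathbf Y)$ given $\pi$.

### 2.3 Estimators for shuffled regression

We consider the model

$$y_i=x_{\pi(i)}^\top\beta+\sigma\epsilon_i,\qquad x_j\sim\mathcal N(0,I_d),\quad\epsilon_i\sim\mathcal N(0,1),\quad\beta\in S^{d-1},\quad d\ge2,\tag{4}$$

with $\pi$, the $x_j$ and the $\epsilon_i$ independent. Fixing $\|\beta\|=1$, as in [7], isolates the part of $\beta$ that cannot be read from the marginal laws.

The first estimator is the normalized cross-moment of Lahiri and Larsen [8], with $P$ in place of $Q$:
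$$\widehat\beta=\frac{\mathbf X^\top P^\top\mathbf Y}{\|\mathbf X^\top P^\top\mathbf Y\|}.$$

The second is designed for known $\sigma\le1$. Put
$$w_{ij}=\min\{1,P_{ij}/\sigma\},\qquad N_\sigma=\langle w,P\rangle\in[N,n].$$
Let $g(z)=e^{-z^2/(2\sigma^2)}$ and $h(z,y)=g(y-z)-\mathbf E\,g(y_1-z)$, where $y_1\sim\mathcal N(0,1+\sigma^2)$. We define $\widetilde\beta$ as a maximizer of

$$T(b)=\sum_{i,j}w_{ij}\,h(x_j^\top b,y_i)\tag{5}$$

over a $(\sigma/n)$-net of $S^{d-1}$ with at most $(3n/\sigma)^d$ points.

## 3 Theoretical Results

**General dependence.** Let $F_0,F_1$ have the same marginals, and let $L_0,L_1$ be their densities with respect to the product of these marginals. In $L^2$ of the product measure, let $\Delta=\|L_1-L_0\|$, and let $\Delta_\perp$ be the distance from $L_1-1$ to the span of $L_0-1$. Denote by $\mathrm{Err}$ the smallest sum of the two error probabilities in testing $\mathbf P_{F_0}$ against $\mathbf P_{F_1}$.

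**Theorem 1.** *Suppose that $\alpha\le L_0,L_1\le1/\alpha$ for some $\alpha\in(0,1)$. For every prior (1),*
$$1-C_\alpha\sqrt{\kappa N}\,\Delta\ \le\ \mathrm{Err}\ \le\ \frac{C_\alpha\,\kappa^2}{N\Delta_\perp^2}.$$

When $F_0$ is the independence law, $\Delta_\perp=\Delta$. For bounded $\kappa$, dependence can therefore be detected consistently if and only if $N\Delta^2\to\infty$. This is the criterion for $N$ correctly linked pairs. The lower bound also holds away from independence. The upper bound omits one direction, the rescaling of $L_0-1$, which our test cannot separate from fluctuations of $\langle P,\Pi\rangle$.

**Regression with bounded signal-to-noise ratio.** In model (4), define the minimax squared error by
$$\mathcal R=\inf\Big\{t:\ \text{some estimator }\bar\beta\text{ has }\sup_{\beta}\mathbf P_\beta\big(\|\bar\beta-\beta\|^2>t\big)\le\tfrac15\Big\}.$$

**Theorem 2.** *Let $\sigma\ge\sigma_0>0$. For every prior (1), with constants depending only on $\sigma_0$,*
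$$c\min\Big\{1,\frac{\sigma^2d}{\kappa N}\Big\}\ \le\ \mathcal R\ \le\ C\min\Big\{1,\frac{\kappa^2\sigma^2d}{N}\Big\}.$$
*The upper bound is attained by $\widehat\beta$, and it also holds for $\mathbf E\|\widehat\beta-\beta\|^2$.*

For the priors (I)–(III), no method improves on $\widehat\beta$ by more than a constant factor in this regime. This includes exact maximization of the integrated likelihood of [1].

One consequence needs no condition on $\kappa$. For fixed $d$ and $\sigma$ and any sequence of priors (1), the parametric rate $\mathcal R=O(1/n)$ holds if and only if $\liminf N/n>0$. Indeed, by (3), $\kappa$ is bounded when $N\asymp n$, and $\kappa N=o(n)$ when $N=o(n)$.

**Regression with small noise.** When $\sigma$ is small, the responses themselves rule out most candidate links, and $N_\sigma$ replaces $N$.

**Theorem 3.** *Let $0<\sigma\le1$ be known and put $\ell=\log(en/\sigma)$. For every prior (1):*

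*(a) If $N_\sigma\le cd/\ell^3$, then $\mathcal R\ge c$.*

*(b) If $N_\sigma\ge C\ell^4d$, then*
$$\frac{c}{\ell^3}\,\frac{\sigma^2d}{N_\sigma}\ \le\ \mathcal R\ \le\ C\ell^4\,\frac{\sigma^2d}{N_\sigma},$$
*and the upper bound is attained by $\widetilde\beta$.*

Up to logarithms, the error thus drops from order one to order $\sigma^2$ as $N_\sigma$ passes $d$. For blocks or bands of size $r$, we have $N_\sigma\asymp n/\max\{1,r\sigma\}$. Shuffling then multiplies the usual rate $\sigma^2d/n$ by $\max\{1,r\sigma\}$, again up to logarithms.

For the uniform prior, $N_\sigma=\min\{n,1/\sigma\}$. If $d$ is smaller than $n$ by a sufficient power of $\log n$, the estimation threshold is therefore $\sigma=1/d$, up to powers of $\log n$. This complements the low-dimensional result of [7].

**Worst-case permutations.** Now let $\pi$ be an arbitrary fixed permutation whose links all lie in a known set $\mathcal G$ of index pairs. Redefine $\mathrm{Err}$ and $\mathcal R$ by taking each error probability at its worst case over such $\pi$.

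**Theorem 4.** *Let $P$ minimize $\|P\|_F^2$ among doubly stochastic matrices supported on $\mathcal G$, and compute $N=N(\mathcal G)$ and $\kappa$ from $P$. Then Theorems 1 and 2 hold for the worst-case errors, with $\kappa^2$ replaced by $1$ in the upper bounds. Theorem 3 holds for the worst-case error if $P$ instead minimizes $\sum_{ij}\int_0^{P_{ij}}\min\{1,v/\sigma\}\,dv$.*

Exponential family priors are thus nearly least favorable for every support constraint. On any $r$-regular graph, $N=n/r$ and $\kappa=1$. Applying the lower bound of Theorem 1 to uniform bits with correlations $\pm c\sqrt{r/n}$ shows that the learning rate $\sqrt{r/n}$ of [11] cannot be improved on any regular graph.

The Laplacian energy of [11] is the same minimum as $N(\mathcal G)$, taken without the constraint $P\ge0$. For the problems studied here, that constraint matters. For $\mathcal G=\{(i,j):j\ge i-1\}$ and even $n$, the energy is $O(\log n)$, whereas $N(\mathcal G)\ge n/8$; see Appendix I.

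**Two properties of the prior.** The theorems rest on two facts, which rule out the two failures in §2.1.

Suppose the records carry side information $s_j$ and $t_i$. Given $\pi$, let the pairs $(s_{\pi(i)},t_i)$ be i.i.d. with a law $H$ that has density $\Lambda$ with respect to the product of its marginals. Let the random set $A$ contain each row independently with probability $1-u$. Define
$$\Phi_H(u)=\sum_{i,j}\mathbf E\Big[\mathbf P\big(\pi(i)=j\ \big|\ s,\,t,\,(k,\pi(k))_{k\in A\setminus\{i\}}\big)^2\Big].$$
By Jensen's inequality, $\Phi_H$ is nonincreasing in $u$. We omit $H$ when there is no side information. In particular, $\Phi(1)=\|Q\|_F^2$.

**Proposition 1.** *For every prior (1), $u\in(0,1]$ and $\eta>0$,*
$$\Phi_H(u)\le C_{u,\eta}\,\kappa N\;\mathbf E_H\Lambda^{1+\eta}.$$

**Proposition 2.** *For every prior (1), $\ \mathbf P\big(\langle P,\Pi\rangle<N/(800\kappa)\big)\le e^{-N/125}$.*

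Since $\|Q\|_F^2\ge\langle P,Q\rangle^2/N$, the propositions give $cN/\kappa^2\le\|Q\|_F^2\le C\kappa N$. For bounded $\kappa$, this confirms the guess in §2.1. It also shows that revealing a random 99% of the links improves prediction of the remaining ones by only a constant factor.

## 4 Conclusion

For the testing and regression problems considered here, the value of a linked data set can be computed from the linkage weights before any analysis. At bounded signal-to-noise ratio and for balanced priors, a weighted cross-moment already attains the optimal rate. At high signal-to-noise ratio, much faster rates are possible.

Several questions remain. We do not know whether the factors $\kappa$ can be removed for all $M$. The powers of $\ell$ have not been optimized, and the search defining $\widetilde\beta$ takes time exponential in $d$. Fixed designs, and linkage errors that depend on the analysis variables, are outside our model.

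## A An entropy inequality

Assume $\mathbf E_H\Lambda<\infty$. The variables $\Lambda_i=\Lambda(s_{\pi(i)},t_i)$ are independent of $\pi$. Let $\mathcal L$ be the density of $(s,t)$ with respect to the product of all its marginals, and put $I_H=\mathbf E\log\mathcal L\ge0$.

Let $U_1,\dots,U_n$ be uniform on $[0,1]$, independent of each other and of everything else. Reveal the links in decreasing order of $U_k$. Let $\mathcal F_i$ be generated by $s$, $t$, all the $U_k$, and the links $\pi(k)$ with $U_k>U_i$. A column is *free for $i$* if none of these links uses it. Define
$$R_{ij}=\mathbf P(\pi(i)=j\mid\mathcal F_i),\qquad q_{ij}=\frac{P_{ij}\Lambda(s_j,t_i)}{U_i}\,\mathbb I(j\text{ is free for }i),$$
and write $R_i=R_{i\pi(i)}$ and $q_i=q_{i\pi(i)}$. For nonnegative $\mathcal F_i$-measurable $v_1,\dots,v_n$, Jensen's inequality gives

$$\mathbf E\log v_{\pi(i)}\le\mathbf E\log R_i+\mathbf E\log\sum_jv_j.\tag{6}$$

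We will use the increasing concave function
$$\psi(p)=\int_0^1\log(1+p/u)\,du=(1+p)\log(1+p)-p\log p.$$
It satisfies $\psi(0)=0$ and $\psi(p)\le1+\log(1+p)$. For $p\le1$ it also satisfies $\psi(p)\le p\log(4/p)$. Put
$$B_H=\sum_i\mathbf E\log(1+q_i)=\sum_i\mathbf E\,\psi(P_{i\pi(i)}\Lambda_i),$$
and write $B_0$ for this quantity when $\Lambda\equiv1$.

**Lemma 1.** *For bounded nonnegative $\mathcal F_i$-measurable variables $r_{ij}$,*

$$I_H+\sum_i\mathbf E\log\Big(1+\frac{r_{i\pi(i)}}{q_i}\Big)\le B_H+\sum_{i,j}\mathbf E\,r_{ij}.\tag{7}$$

*In particular,*

$$I_H+\sum_i\mathbf E\log_+\frac{R_i}{e\,q_i}\le B_H.\tag{8}$$

*Proof.* The product $\prod_iR_i$ is the posterior probability of $\pi$ given $(s,t)$, which equals $\mu(\pi)\prod_i\Lambda_i/\mathcal L$. By (2) and $\mathbf E\log U_i=-1$,

$$\sum_i\mathbf E\log\frac{R_i}{q_i}=\sum_i\mathbf E\log U_i-\log\operatorname{per}P-I_H\le-I_H.\tag{9}$$

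Next, write $\sum_jq_{ij}=q_i+Z_i$, where
$$Z_i=\sum_{k\ne i}P_{i\pi(k)}\,\Lambda(s_{\pi(k)},t_i)\,\frac{\mathbb I(U_k<U_i)}{U_i}.$$
Given $\pi$, $U_i$ and $(s_{\pi(i)},t_i)$, the variable $q_i$ is fixed and $Z_i$ has mean $1-P_{i\pi(i)}\le1$. Bounding the logarithm by its tangent at $1+q_i$ gives
$$\log\sum_j(q_{ij}+r_{ij})\le\log(1+q_i)+\frac{Z_i-1}{1+q_i}+\sum_jr_{ij}.$$
The middle term has nonpositive expectation. Apply (6) with $v_j=q_{ij}+r_{ij}$, subtract $\mathbf E\log q_i$, sum over $i$, and use (9). This proves (7).

For (8), take $r_{ij}=R_{ij}\mathbb I(R_{ij}>eq_{ij})$. Then $\sum_j\mathbf E\,r_{ij}=\mathbf P(R_i>eq_i)$, and on this event the logarithm in (7) is at least $1+\log(R_i/(eq_i))$. ∎

**Lemma 2.** *We have $B_0\le60N\log(en/N)$. Moreover, every matrix $w$ with entries in $[0,1]$ satisfies $\mathbf E\langle w,\Pi\rangle\le e^2\langle w,P\rangle+B_0$.*

*Proof.* Use (7) with $\Lambda\equiv1$ and $r_{ij}=\lambda P_{ij}w_{ij}$. By concavity, $\mathbf E\log(1+\lambda vU_i)\ge v(\log\lambda-1)$ for $v\in[0,1]$. Hence
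$$(\log\lambda-1)\,\mathbf E\langle w,\Pi\rangle\le B_0+\lambda\langle w,P\rangle.$$
The choice $\lambda=e^2$ gives the second claim. The choice $\lambda=4e^2$ and $w_{ij}=\psi(P_{ij})/\log4$ gives
$$B_0\le4e^2\sum_{i,j}P_{ij}\psi(P_{ij})\le4e^2\,n\,\psi(N/n)\le30N\log(4n/N),$$
where the middle step is Jensen's inequality with weights $P_{ij}/n$. ∎

## B Proof of Proposition 1

Both $\Phi_H$ and $N$ are additive over diagonal blocks, so it suffices to prove the bound with $\kappa_0=\kappa_0(P)$. We may assume that $\mathbf E_H\Lambda^{1+\eta}<\infty$.

We have $\sum_i\mathbf E[R_i\mid U_i=v]=\Phi_H(v)$. Averaging over $v\in[u/2,u]$ and using monotonicity gives

$$\Phi_H(u)\le\frac2u\sum_i\mathbf E\big[R_i\,\mathbb I(U_i\ge u/2)\big].\tag{10}$$

Suppose that $U_i\ge u/2$. Put $p=P_{i\pi(i)}$ and $z=2ep\Lambda_i/u$, so that $eq_i\le z$. We claim that

$$R_i\le ez+(e/p)^\eta z^{1+\eta}+\frac{1+\eta}{\eta}\cdot\frac{\log_+(R_i/(eq_i))}{\log(e/\delta)}.\tag{11}$$

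This is clear if $R_i\le ez$ or if the second term exceeds one. In the remaining case, $ez<R_i\le1$ and $\log(1/z)\ge\frac\eta{1+\eta}\log(e/\delta)$. The function $x/\log(x/z)$ increases on $[ez,\infty)$, so $R_i\le\log(R_i/z)/\log(1/z)$. This proves (11).

The first two terms of (11) are at most $C_{u,\eta}\,p\,(\Lambda_i+\Lambda_i^{1+\eta})$. Also $1\le\mathbf E_H\Lambda\le\mathbf E_H\Lambda^{1+\eta}$, and concavity of $\psi$ gives $B_H\le B_0\,\mathbf E_H\Lambda$. Combining (8), (10) and (11),
$$\Phi_H(u)\le C_{u,\eta}\,\mathbf E_H\Lambda^{1+\eta}\Big(\mathbf E\langle P,\Pi\rangle+\frac{B_0}{\log(e/\delta)}\Big).$$
By Lemma 2, $B_0\le60\kappa_0N\log(e/\delta)$. The same lemma with $w=P/\delta$ gives $\mathbf E\langle P,\Pi\rangle\le e^2N+\delta B_0\le68\kappa_0N$, since $\delta\log(e/\delta)\le1$. ∎

We record a second consequence of (8) and (10). Since $R_i\le\min\{1,e^2q_i\}+\log_+(R_i/(eq_i))$ and $\min\{1,e^2q\}\le C\log(1+q)$,

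$$\Phi_H(1/2)\le CB_H.\tag{12}$$

## C Proof of Proposition 2

**Lemma 3.** *Suppose that $P_{ij}\le w_{ij}\le\delta_w\le1$ for all $i,j$. Put $N_w=\langle w,P\rangle$ and $\kappa_w=\log(en/N_w)/\log(e/\delta_w)\ge1$. Then*
$$\mathbf P\big(\langle w,\Pi\rangle\le N_w/(40\kappa_w)\big)\le e^{-N_w/5}.$$

*Proof.* Let $\xi=1/(40\kappa_w)$ and let $\mathcal E$ be the event in question. Assume $\mu(\mathcal E)>0$. In this proof, $\pi$ is drawn from $\mu(\cdot\mid\mathcal E)$, and $R_i$ is defined for this law without side information. By (2),
$$\sum_i\log R_i\le\sum_i\log P_{i\pi(i)}+n-\log\mu(\mathcal E).$$

Put $\theta=w/(2\delta_w)$ and $a_i=\sum_jP_{ij}(1-\theta_{ij})\in[1/2,1]$. Apply (6) with $v_j=P_{ij}(1-\theta_{ij})\,\mathbb I(j\text{ is free for }i)/U_i$. Jensen's inequality given $(\pi,U_i)$ shows that
$$\mathbf E\log\sum_jv_j\le\mathbf E\log\big(a_i+P_{i\pi(i)}/U_i\big)\le\log a_i+2\,\mathbf E\,\psi(P_{i\pi(i)}).$$
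Sum (6) over $i$, and use $-\log(1-\theta_{ij})\le2\theta_{ij}$ and $\log a_i\le a_i-1$. The result is
$$\log\mu(\mathcal E)\le2\,\mathbf E\langle\theta,\Pi\rangle-\langle\theta,P\rangle+2\,\mathbf E\sum_i\psi(P_{i\pi(i)}).$$

On $\mathcal E$ we have $\langle P,\Pi\rangle\le\langle w,\Pi\rangle\le\xi N_w$. By concavity of $\psi$,
$$\sum_i\psi(P_{i\pi(i)})\le\xi N_w\log\frac{4n}{\xi N_w}\le\frac{\xi N_w}{\delta_w}\Big(\log\frac2\xi+\kappa_w\Big).$$
Since $\xi\le1/40$, we conclude that
$$\log\mu(\mathcal E)\le-\frac{N_w}{\delta_w}\Big(\frac12-\xi-2\xi\log\frac2\xi-2\xi\kappa_w\Big)\le-\frac{N_w}5.\qquad∎$$

To prove the proposition, take a block decomposition attaining $\kappa$, and put $N_b=\|P_b\|_F^2\ge1$. Let $J_b$ indicate the event $\langle P_b,\Pi_b\rangle\le N_b/(40\kappa)$. These indicators are independent, and $\mathbf EJ_b\le e^{-N_b/5}$ by Lemma 3. Since $\log(2-e^{-x})\le0.91x$ for $x\ge1/5$,
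$$\mathbf E\exp\Big(\sum_bN_bJ_b/5\Big)\le\prod_b\big(2-e^{-N_b/5}\big)\le e^{0.91N/5}.$$
Thus $\sum_bN_bJ_b\le0.95N$ outside an event of probability at most $e^{-N/125}$. In that case $\langle P,\Pi\rangle\ge N/(800\kappa)$. ∎

## D From predictability of links to information

The next lemma holds for any distribution of $\pi$. Suppose that each correct pair carries side information $(s,t)\sim H$ and, independently, $(x,y)\sim G$. Let $G$ have density $K$ with respect to the product $G_x\otimes G_y$ of its marginals.

**Lemma 4.** *Suppose that $G(dy\mid x)\ge a(x)\nu(dy)$ for a probability measure $\nu$ and a function $a$ with values in $(0,1]$. Put $u=\int a\,dG_x$. Then*
$$\mathrm{KL}\big(\mathbf P_{H\otimes G}\,\big\|\,\mathbf P_{H\otimes G_x\otimes G_y}\big)\le\Phi_H(u)\iint\frac{(K-1)^2}{a(x)}\,dG_x\,dG_y.$$

*Proof.* Each of $\mathbf X$ and $\mathbf Y$ separately has i.i.d. entries and is independent of $(\pi,s,t)$. The divergence is therefore the conditional mutual information $I(\mathbf X;\mathbf Y\mid s,t)$. By the chain rule, it is at most $\sum_iI(y_i;\mathbf X,y_{<i},s,t)$.

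Fix $i$. For each $k\ne i$, generate $y_k$ by tossing a coin. With probability $a(x_{\pi(k)})$, draw it from $\nu$. Otherwise draw it from the remaining part of its conditional law, and put $k$ in a set $A$. This set contains each $k\ne i$ independently with probability $1-u$, and it is independent of $(\pi,s,t)$.

Let $\mathcal H$ consist of $s$, $t$, $A$ and the restriction of $\pi$ to $A$. Given $(\mathbf X,\mathcal H)$, the $y_k$ with $k\ne i$ are independent of $y_i$. Also, $y_i$ is independent of $\mathcal H$. Hence
$$I(y_i;\mathbf X,y_{<i},s,t)\le I(y_i;\mathbf X\mid\mathcal H).$$

Condition on $\mathcal H$ and put $p_j=\mathbf P(\pi(i)=j\mid\mathcal H)$. The $x_j$ with $j\in\pi(A)$ are independent of the other $x_j$ and of $y_i$, so they can be dropped. Given $\pi(i)$, the remaining $x_j$ with $j\ne\pi(i)$ are i.i.d. with law $G'=(a/u)G_x$, and independently $(x_{\pi(i)},y_i)\sim G$.

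Let $\mathbf E_0$ refer to the law under which all remaining $x_j$ are i.i.d. from $G'$ and $y_i\sim G_y$ is independent of them. Put $f=u/a\ge u$. With respect to this law, the joint density is $\sum_jp_jf(x_j)K(x_j,y_i)$, and the marginal density of the $x_j$ is $\sum_jp_jf(x_j)\ge u$. Bounding mutual information by the $\chi^2$-divergence gives the upper bound
$$\frac1u\,\mathbf E_0\Big(\sum_jp_jf(x_j)\big(K(x_j,y_i)-1\big)\Big)^2=\sum_jp_j^2\iint\frac{(K-1)^2}{a(x)}\,dG_x\,dG_y.$$
The cross terms vanish because the summands are independent and centered given $y_i$. Averaging over $\mathcal H$ and summing over $i$ completes the proof. ∎

## E Proof of Theorem 1

*Lower bound.* Suppose first that $\|L_1-L_0\|_\infty\le\alpha/2$. Write $F_m=(1-\alpha)F'+\alpha G_m$ for $m=0,1$. Here $F'$ has density $(L_0-\alpha)/(1-\alpha)$, $G_0$ is the product of the marginals, and $G_1$ has density $K=1+(L_1-L_0)/\alpha\ge1/2$.

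Reveal the rows drawn from $F'$, together with their links and data. This information has the same law under both hypotheses. Apply Lemma 4 to the remaining rows, with the conditional prior, no side information, $a\equiv1/2$ and $\nu=G_y$. A given row remains with probability $\alpha$. Each other row is hidden at both stages with probability $\alpha/2$. Therefore
$$\mathrm{KL}(\mathbf P_{F_1}\|\mathbf P_{F_0})\le\alpha\,\Phi(\alpha/2)\cdot\frac{2\Delta^2}{\alpha^2}\le C_\alpha\kappa N\Delta^2$$
by Proposition 1. Pinsker's inequality bounds the total variation distance by $C_\alpha\sqrt{\kappa N}\Delta$. For general $L_0,L_1$, divide the segment between them into sufficiently short equal steps and add these bounds. Finally, $\mathrm{Err}$ equals one minus the total variation distance.

*Upper bound.* Let $f$ be the component of $L_1-1$ orthogonal to $L_0-1$. It has norm $\Delta_\perp$ and integrates to zero in each argument. Consider
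$$\sum_{i,j}P_{ij}f(x_j,y_i)=\sum_iP_{i\pi(i)}f(x_{\pi(i)},y_i)+\sum_{i\ne k}P_{i\pi(k)}f(x_{\pi(k)},y_i).$$
Given $\pi$, its mean is $0$ under $F_0$ and $\langle P,\Pi\rangle\Delta_\perp^2$ under $F_1$. The first sum on the right has variance at most $N\Delta_\perp^2/\alpha$. Two terms of the second sum are uncorrelated unless they have the same unordered index pair, so its variance is at most $2N\Delta_\perp^2$.

Reject $F_0$ when the statistic exceeds $N\Delta_\perp^2/(1600\kappa)$. By Chebyshev's inequality and Proposition 2,
$$\mathrm{Err}\le\frac{C\kappa^2}{\alpha N\Delta_\perp^2}+e^{-N/125}.$$
The last term can be absorbed because $\Delta_\perp^2\le1/\alpha$. ∎

## F Proof of Theorem 2

*Upper bound.* Let $S=\mathbf X^\top P^\top\mathbf Y$ and $D=P^\top\Pi$. Then $\|D\|_F^2=N$ and $\operatorname{tr}D=\langle P,\Pi\rangle=:W$. Moreover,
$$S=\mathbf X^\top D\mathbf X\beta+\sigma\mathbf X^\top P^\top\epsilon.$$
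Condition on $\pi$ and rotate $\beta$ to the first coordinate vector. The first coordinate of $\mathbf X^\top D\mathbf X\beta$ has mean $W$ and variance at most $2N$. Its other coordinates have mean zero and variance $N$. Thus
$$\mathbf E\big[\|S-W\beta\|^2\mid\pi\big]\le(d+1)N+\sigma^2dN.$$
Since $\|\widehat\beta-\beta\|\le\min\{2,\ 2\|S-W\beta\|/W\}$, Proposition 2 yields $\mathbf E\|\widehat\beta-\beta\|^2\le C\kappa^2(1+\sigma^2)d/N$. Markov's inequality gives the bound on $\mathcal R$.

*Lower bound.* We use two standard facts. First, $S^{k-1}$ contains a $\frac12$-separated set of at least $\max\{2,e^{ck}\}$ points. Second, by Fano's inequality, if $m\ge2$ laws have divergence at most $(\log m)/6$ from a common reference law, then every test among them has average error at least $1/4$.

Let $\overline\Phi$ be the supremum of $\Phi_H(1/2)$ over bivariate normal laws $H$ with squared correlation at most $1/(1+\sigma^2/2)$. We show that, for every $\sigma>0$,

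$$\mathcal R\ge c\min\{1,\ \sigma^2,\ \sigma^2d/\overline\Phi\}.\tag{13}$$

Fix $r\le\min\{1,\sigma\}/5$, and consider $\beta_b=(\sqrt{1-r^2},\,rb)$ for $b\in S^{d-2}$. Split each covariate as $x=(s,x')$ with $s\in\mathbb R$. Give the statistician both summands of the response $y=t+y'$, where
$$t=\sqrt{1-r^2}\,s+\frac{\sigma}{\sqrt2}\,\epsilon',\qquad y'=r\,b^\top x'+\frac\sigma{\sqrt2}\,\epsilon'',$$
and $\epsilon',\epsilon''$ are independent standard normal variables. Let $H$ be the law of $(s,t)$ and $G$ the law of $(x',y')$. The reference law in Lemma 4 does not depend on $b$.

Standardize $y'$ and put $z=b^\top x'$. Then $y'\mid x'\sim\mathcal N(\rho z,1-\rho^2)$, with $\rho^2\le2r^2/\sigma^2\le0.08$. Since $(y-\rho z)^2\le2y^2+2\rho^2z^2$, Lemma 4 applies with
$$\nu=\mathcal N\Big(0,\frac{1-\rho^2}2\Big),\qquad a=\frac1{\sqrt2}\,e^{-\rho^2z^2/(1-\rho^2)},\qquad u=\sqrt{\frac{1-\rho^2}{2(1+\rho^2)}}\ge\frac12.$$
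The integral in that lemma equals
$$\sqrt2\;\mathbf E\Big[e^{\rho^2z^2/(1-\rho^2)}\Big((1-\rho^4)^{-1/2}e^{\rho^2z^2/(1+\rho^2)}-1\Big)\Big]\le C\rho^2.$$
Each divergence is therefore at most $Cr^2\overline\Phi/\sigma^2$. Take $r^2$ to be a small constant times the minimum in (13), and let $b$ range over a $\frac12$-separated set. Fano's inequality gives $\mathcal R\ge r^2/16$, which proves (13).

It remains to bound $\overline\Phi$. Under a bivariate normal $H$ with correlation $\rho$, diagonalizing the covariance gives

$$\Lambda=(1-\rho^2)^{-1/2}\exp\big(\rho(g_1^2-g_2^2)/2\big),\tag{14}$$

with $g_1,g_2$ independent standard normal. If $\sigma\ge\sigma_0$, then $|\rho|\le\rho_0<1$ for some $\rho_0$ depending on $\sigma_0$. Choose $\eta>0$ with $(1+\eta)\rho_0<1$. Then $\mathbf E_H\Lambda^{1+\eta}$ is bounded, and Proposition 1 gives $\overline\Phi\le C_{\sigma_0}\kappa N$. ∎

## G Proof of Theorem 3

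*Lower bounds.* Suppose that $\Lambda$ has the form (14) with $\rho\ge0$ and $1-\rho^2\ge\sigma^2/3$. Then $\Lambda\le(2/\sigma)e^{g_1^2/2}$, and $\mathbf P(e^{g_1^2/2}>v)\le1/v$. For $p\le1$ and $z=2p/\sigma$, it follows that
$$\mathbf E\,\psi(p\Lambda)\le\int_0^1\psi(z/v)\,dv.$$
For $z\ge1$, the integral is at most $2+\log(1+z)\le C\ell$. For $z<1$, splitting it at $v=z$ gives the bound $Cz\log^2(4/z)$. The integral increases with $z$, so in all cases
$$\mathbf E\,\psi(p\Lambda)\le C\ell^2\big(\min\{1,p/\sigma\}+1/n\big).$$
By Lemma 2 and $1\le N\le N_\sigma$,

$$B_H\le C\ell^2\big(\mathbf E\langle w,\Pi\rangle+1\big)\le C\ell^3N_\sigma.\tag{15}$$

For (a), take $H$ to be the law of a correct pair $(x,y)$ in model (4). Its density has the form (14), with $1-\rho^2\ge\sigma^2/2$. Now $I_H$ is the divergence of $\mathbf P_\beta$ from a product law that does not depend on $\beta$. By (8) and (15), it is at most $C\ell^3N_\sigma$. Fano's inequality on a $\frac12$-separated subset of $S^{d-1}$ proves (a).

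By (12) and (15), we also have $\overline\Phi\le C\ell^3N_\sigma$. The lower bound in (b) follows from (13).

*Upper bound.* Put $W=\langle w,\Pi\rangle$. By Lemma 3 with $\delta_w=1$, we have $W\ge N_\sigma/(40\ell)$ with probability at least $19/20$. Condition on such a $\pi$. Write $\bar x_k=x_{\pi(k)}$ and $a_{ik}=w_{i\pi(k)}$, so that the pairs $(\bar x_k,y_k)$ are i.i.d. and
$$a_{ik}\le1,\qquad\sigma\sum_ia_{ik}\le1,\qquad\sigma\sum_{i,k}a_{ik}^2\le N_\sigma.$$
For $b\in S^{d-1}$, put $\zeta=\zeta(b)=\min\{1,\|b-\beta\|/\sigma\}$. We split $T(b)-T(\beta)$ into the terms with $i=k$ and those with $i\ne k$.

**Step 1: correct pairs.** A Gaussian integral shows that the terms with $i=k$ have total mean $-Wm(b)$, where
$$m(b)=2^{-1/2}-\big(2+\|b-\beta\|^2/\sigma^2\big)^{-1/2}\in[c\zeta^2,\zeta^2].$$
These terms are independent. Since $|h|\le1$ and $|\partial_zh|\le2/\sigma$, they are bounded by $2$ and have total variance at most $4W\zeta^2$. By Bernstein's inequality, their sum deviates from its mean by at most $C(\zeta\sqrt{W\tau}+\tau)$, with probability at least $1-2e^{-\tau}$.

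**Step 2: decoupling the other terms.** Classify each ordered pair $i\ne k$ by the first binary digit at which $i$ and $k$ differ, and by the value of that digit in $k$. This gives at most $C\ell$ classes. Within a class $\mathcal C$, no index occurs both as an $i$ and as a $k$. The class contributes
$$\sum_k\big[f_{\mathcal Ck}(\bar x_k^\top b)-f_{\mathcal Ck}(\bar x_k^\top\beta)\big],\qquad f_{\mathcal Ck}(z)=\sum_{i:(i,k)\in\mathcal C}a_{ik}\,h(z,y_i).$$
Given the responses that appear in this class, the summands over $k$ are independent and centered.

Below, norms of functions are taken in $L^2(\mathcal N(0,1))$. The Hermite expansion and the inequality $1-\rho^j\le j(1-\rho)$ for $|\rho|\le1$ give
$$\mathbf E\big(f(x^\top b)-f(x^\top\beta)\big)^2\le\min\big\{4\|f\|^2,\ \|b-\beta\|^2\|f'\|^2\big\}.$$
Define
$$V_{\mathcal C}=\sum_k\big(\|f_{\mathcal Ck}\|^2+\sigma^2\|f'_{\mathcal Ck}\|^2\big),\qquad D_{\mathcal C}=\max_k\sup_z|f_{\mathcal Ck}(z)|.$$
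Bernstein's inequality, applied conditionally, bounds the absolute contribution of the class by $C(\zeta\sqrt{V_{\mathcal C}\tau}+D_{\mathcal C}\tau)$, with probability at least $1-2e^{-\tau}$.

**Step 3: bounding $V_{\mathcal C}$ and $D_{\mathcal C}$.** For each $z$, both $h(z,y_i)$ and $\sigma\,\partial_zh(z,y_i)$ are centered and have variance at most $C\sigma$. Hence $\mathbf E\sum_{\mathcal C}V_{\mathcal C}\le CN_\sigma$. By Markov's inequality, $\sum_{\mathcal C}V_{\mathcal C}\le CN_\sigma$ with probability at least $19/20$. On this event, $\sum_{\mathcal C}\sqrt{V_{\mathcal C}}\le C\sqrt{\ell N_\sigma}$.

The centering terms in $f_{\mathcal Ck}$ total at most $\sigma\sum_ia_{ik}\le1$. Covering the line by intervals of length $\sigma$, and using the decay of $g$, gives
$$\sup_z\sum_ia_{ik}\,g(y_i-z)\le C\max_l\sum_ia_{ik}\,\mathbb I\big(y_i\in[y_l,y_l+\sigma]\big).$$
Given $y_l$, the terms on the right with $i\ne l$ are independent, lie in $[0,1]$, and have total mean at most one. A Chernoff bound and a union bound over $(k,l)$ show that $\max_{\mathcal C}D_{\mathcal C}\le C\ell$ with probability at least $19/20$.

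**Step 4: conclusion.** Take $\tau=Cd\ell$. With probability at least $19/20$, the Bernstein bounds then hold for all classes and all points of the net. Altogether, with probability at least $4/5$, we have $W\ge N_\sigma/(40\ell)$ and, for every net point $b$,
$$|T(b)-T(\beta)+Wm(b)|\le C\big(\zeta\sqrt{W\tau}+\zeta\sqrt{\ell N_\sigma\tau}+\ell^2\tau\big).$$
The net point closest to $\beta$ has $\zeta\le1/n$. Since $W,N_\sigma\le n$, it follows that $T(\widetilde\beta)-T(\beta)\ge-C\ell^2\tau$. Applying the display at $\widetilde\beta$ and solving the resulting quadratic inequality,
$$\zeta(\widetilde\beta)^2\le C\Big(\frac{\ell^2\tau}W+\frac{\ell N_\sigma\tau}{W^2}\Big)\le\frac{C\ell^4d}{N_\sigma}.$$
If the constant in the hypothesis of (b) is large enough, the right side is less than one. Then $\|\widetilde\beta-\beta\|^2=\sigma^2\zeta(\widetilde\beta)^2$, which gives the claim. ∎

## H Proof of Theorem 4

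The prior $\mu(\pi)\propto\prod_iP_{i\pi(i)}$ is supported on the admissible permutations, and its doubly stochastic scaling is $P$. Worst-case errors dominate errors averaged over $\mu$, so the lower bounds carry over.

The upper bounds were proved conditionally on $\pi$. They used the prior only through a lower bound on $\langle P,\Pi\rangle$ or $\langle w,\Pi\rangle$. For the minimizer of $\|P\|_F^2$, first-order optimality gives $\langle P,\Pi-P\rangle\ge0$ for every admissible $\Pi$. Thus $\langle P,\Pi\rangle\ge N$, and this replaces Proposition 2 with no factor $\kappa$. The gradient of the second objective is $w$, so in the same way $\langle w,\Pi\rangle\ge N_\sigma$. ∎

## I Calculations for the examples

*Local shuffling.* By symmetry and uniqueness of the scaling, $P_{ij}=d_id_j\omega_{|i-j|}$ with $d_i>0$. Put $c_r=\omega_r-\omega_{r+1}\ge0$, where $\omega_n=0$. Let $V_r=\sum_{k\le r}(k+1)c_k$, so that $V:=V_{n-1}=\sum_k\omega_k$.

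Let $I$ be an interval of $r+1$ indices. For each $k\le r$, split $I$ into at most $2(r+1)/(k+1)$ intervals of at most $k+1$ indices. The Cauchy–Schwarz inequality gives
$$r+1\ge\sum_{i,j\in I}P_{ij}\ge\sum_{k\le r}c_k\sum_{\substack{i,j\in I\\|i-j|\le k}}d_id_j\ge\frac{V_r}{2(r+1)}\Big(\sum_{i\in I}d_i\Big)^2.$$
Two such intervals cover $\{j:|i-j|\le r\}$. Hence
$$\frac1{d_i}=\sum_rc_r\sum_{j:|i-j|\le r}d_j\le2\sqrt2\sum_{r:c_r>0}\frac{V_r-V_{r-1}}{\sqrt{V_r}}\le\sqrt{32V}.$$
In turn, $1/d_i\ge V\min_jd_j\ge\sqrt{V/32}$. So $P_{ij}$ is within a factor $32$ of $\omega_{|i-j|}/V$. By monotonicity of $\omega$, every sum $\sum_j\omega_{|i-j|}^2$ lies between $\sum_k\omega_k^2$ and twice that value. This proves the claims in (II).

*The graph $j\ge i-1$.* Any doubly stochastic $P$ on this graph satisfies $\sum_{ij}P_{ij}(j-i+1)=n$. At least $n/2$ of its mass therefore lies on the fewer than $2n$ entries with $j\in\{i-1,i\}$. Thus $\|P\|_F^2\ge n/8$.

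For the signed problem, let $n=2m$. Put weight $1/j$ on the entries with $i\le j\le m$, and weight $1/(n-i+1)$ on those with $m<i\le j$. The squares of these weights sum to $O(\log n)$. Let $a_i$ for $i\le m$, and $b_j$ for $j>m$, be the amounts by which the row and column sums fall short of one. Each family sums to zero and has sum of squares $O(m)$. Placing $(a_i+b_j)/m$ on the entries with $i\le m<j$ makes all row and column sums equal to one, at an additional cost of $O(1)$.
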